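# Convex Polynomials That Are Not Value Functions of Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Feasible separable convex programs with real-valued data have no duality gap, and the same is true of convex polynomial programs. It is natural to ask whether the second class reduces to the first by adding variables.

We show that it does not. We prove a differential identity which every twice continuously differentiable value function of a finite separable convex program satisfies along smooth curves on which its Hessian is singular. The univariate convex functions in the program are arbitrary, and no constraint qualification is assumed. It follows that the convex polynomial $\|x\|^6-5\|x\|^4+15\|x\|^2$ on the plane is neither such a value function nor a pointwise limit of value functions of programs of bounded size. We also prove a converse for convex polynomials whose Hessian determinant is not identically zero. Near a compact set that avoids an exceptional set of codimension at least two, such a polynomial has a separable representation if and only if its Hessian has only finitely many different kernels there.

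**Keywords** separable convex programming · value function · convex polynomial · extended formulation · duality without qualifications

**Mathematics Subject Classification** 90C25 · 26B25 · 26B40

## 1 Introduction

Two classical families of convex programs have no duality gap whenever they are feasible. Rockafellar [1] proves this for faithfully convex data, which include all convex polynomials. Tseng [2] proves it for separable convex data. For separable constraints, Jeyakumar and Li [3] characterize the existence of Lagrange multipliers. Suzuki and Kuroiwa [4] obtain an attained Lagrange-type dual for one separable constraint without any qualification.

In [4, Section 3], several constraints are merged into their maximum. A maximum of separable functions need not be separable, as $\max\{x_1,x_2\}$ shows. It is, however, the value function of a separable program with one more variable. Additional variables greatly widen the scope of separable programming: convex quadratically constrained programs, geometric programs in convex form and entropy programs all become separable. The reach of separable duality therefore depends on the following question.

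*Which convex functions are value functions of finite separable convex programs? In particular, is every convex polynomial of this form?*

This is a convex version of the superposition problem. Without convexity, every continuous function on a cube is built from univariate functions and addition, by Kolmogorov's theorem [5], and every polynomial is a linear combination of powers of linear forms.

The closest earlier work concerns conic representations. Yannakakis [6] and Gouveia, Parrilo and Thomas [7] relate representations to factorizations of slack matrices. Fawzi [8] and Saunderson [9] use the arrangement of faces to exclude representations by products of small cones. Scheiderer [10] excludes semidefinite representations by an algebraic argument at a generic point. In the positive direction, compact convex semialgebraic sets have semidefinite, and even second-order cone, representations under smoothness and positive curvature assumptions [11,12]. Every closed convex semialgebraic set in the plane has a second-order cone representation [13].

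In this paper, we give a negative answer for polynomials. Our main result, Theorem 3.1, states the following. If a $C^2$ function $f$ is the value function of a separable convex program, and $\gamma,d$ are $C^1$ curves with $\nabla^2f(\gamma(t))d(t)=0$, then

$$\langle\nabla^2f(\gamma(t))\gamma'(t),d'(t)\rangle=0.$$

The univariate functions need not be differentiable, semialgebraic or closed. The identity fails for a convex sextic in two variables and for a convex quartic form in three variables. To our knowledge, these are the first convex polynomials shown to have no separable convex representation. The sextic is strictly convex and has a second-order cone representation, so the obstructions in [8–10] cannot detect it. Theorem 4.1 shows that, for convex polynomials with a nonzero Hessian determinant, the identity is the only local obstruction outside a set of codimension two.

Section 2 contains definitions and known results. Section 3 proves the necessary condition. Section 4 proves the converse and gives examples.

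## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a differentiable convex function $f$, put

$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$

A function $g$ on $\mathbb R^N$ is *separable convex* if $g(\zeta)=\sum_i g_i(\zeta_i)$ with convex functions $g_i:\mathbb R\to\mathbb R\cup\{\infty\}$. Given separable convex $g_0,\dots,g_m$ on $\mathbb R^N=\mathbb R^n\times\mathbb R^l$, we call

$$v(x):=\inf\{g_0(x,z):z\in\mathbb R^l,\ g_j(x,z)\le0,\ j=1,\dots,m\}$$

a *separable value function* of *size* $N+m$. It is convex on $\mathbb R^n$.

**Definition 2.1** Let $f$ be a real-valued function on $\Omega\subset\mathbb R^n$.

(i) $f$ is *representable* on $\Omega$ if it coincides there with a separable value function.

(ii) $f$ is *approximable with bounded size* on $\Omega$ if it is the pointwise limit there of a sequence of separable value functions that are finite on $\Omega$ and have bounded size.

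Clearly, (i) implies (ii). Affine equations are pairs of separable inequalities, and an objective $g_0$ can be moved into the constraints as $g_0-r\le0$. Hence representability is preserved by affine substitutions, finite sums, finite maxima, and composition with a nondecreasing convex function $\mathbb R\to\mathbb R$. Partial minimization of a separable value function, possibly under further separable constraints, gives another one. If the epigraph of $f$ is a projection of the solution set of a separable convex system, then $f$ is representable.

We use two standard facts of convex analysis [14]. By Farkas' lemma, an affine function that is nonnegative on a nonempty polyhedron $\{\ell_1\ge0,\dots,\ell_p\ge0\}$ is a nonnegative combination of $1,\ell_1,\dots,\ell_p$. Also, if finite convex functions $v_k$ converge pointwise on an open convex set to a differentiable function $f$, then any subgradients of $v_k$ at a point $y$ converge to $\nabla f(y)$ [14, Theorem 24.5].

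A *Nash function* is a real-analytic semialgebraic function. We need the local form of the Artin–Mazur theorem; see [15, Theorem 8.4.4].

**Theorem 2.1** *Let $F$ be a Nash function near $x_0\in\mathbb R^n$. Then there exist a Nash map $\tau=(\tau_1,\dots,\tau_l)$ near $x_0$ with $\tau_1=F$, and a polynomial map $P:\mathbb R^n\times\mathbb R^l\to\mathbb R^l$, such that $P(x,\tau(x))=0$ and the partial Jacobian $\partial_zP(x_0,\tau(x_0))$ is invertible.*

## 3 A Necessary Condition without Qualifications

We first prove a duality statement that treats all tangent planes of $f$ at once. It is a variant of the slack factorization in [6,7]. Passing through linear programs makes a constraint qualification unnecessary.

**Lemma 3.1** *Let $\Omega$ be open and convex, and let $f$ be differentiable and approximable with bounded size on $\Omega$. Then there exist functions $q_i:\Omega\times\Omega\to[0,\infty)$ and maps $b_i,p_i:\Omega\to\mathbb R^2$, $i=1,\dots,M$, such that for all $x,\tilde x,y\in\Omega$,*

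$$D(x,y)=\sum_{i=1}^Mq_i(x,y),\qquad q_i(x,y)-q_i(\tilde x,y)=\langle b_i(y),p_i(x)-p_i(\tilde x)\rangle.\tag{1}$$

*Proof* Let $v_k\to f$ be as in Definition 2.1. After passing to a subsequence, $N$ and $m$ do not depend on $k$. Fix $x_0\in\Omega$.

Take an index $k$ and a finite set $X\subset\Omega$ containing $x_0$. Write $g_j=\sum_ig_{ji}$ for the data of $v_k$. For each $x\in X$, choose a feasible point $\zeta(x)=(x,z(x))$ with $g_0(\zeta(x))\le v_k(x)+1/k$, and put $w_{ji}(x):=g_{ji}(\zeta_i(x))$. The polygon

$$C_{ji}:=\operatorname{conv}\{(\zeta_i(x),w_{ji}(x)):x\in X\}$$

lies in the epigraph of $g_{ji}$. Consider the nonempty polytope

$$Q:=\Big\{(\zeta,w):(\zeta_i,w_{ji})\in C_{ji}\text{ for all }i,j,\quad \sum_iw_{ji}\le0\text{ for }j\ge1\Big\}.$$

For $y\in\Omega$, let $\ell_{k,y}$ be an affine minorant of $v_k$ that agrees with it at $y$. If $(\zeta,w)\in Q$, then $\zeta$ is feasible and $\sum_iw_{0i}\ge g_0(\zeta)$. Hence the affine function

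$$\sum_iw_{0i}-\ell_{k,y}(\zeta_1,\dots,\zeta_n)$$

is nonnegative on $Q$. By Farkas' lemma, it is a sum of $M:=(m+1)N+m$ terms: an affine function of $(\zeta_i,w_{ji})$ that is nonnegative on $C_{ji}$ for each pair $(j,i)$, and a nonnegative multiple of $-\sum_iw_{ji}$ for each $j\ge1$.

Evaluate these terms at $(\zeta(x),w(x))$. This gives nonnegative functions $q_1^{X,k},\dots,q_M^{X,k}$ on $X\times\Omega$ whose sum is within $1/k$ of $v_k(x)-\ell_{k,y}(x)$. Each term is affine in at most two quantities depending on $x$. Thus every matrix

$$\big(q_i^{X,k}(x,y)-q_i^{X,k}(x_0,y)\big)_{x,y}$$

has rank at most two.

Extend the functions by zero for $x\notin X$, and order the pairs $(X,k)$ by inclusion and size. By Tychonoff's theorem, a subnet converges pointwise to functions $q_i$ with values in $[0,\infty]$. Since $v_k(x)-\ell_{k,y}(x)\to D(x,y)$, the limits are finite and sum to $D$. The vanishing of all $3\times3$ minors passes to the limit. Therefore $q_i(x,y)-q_i(x_0,y)=\langle b_i(y),p_i(x)\rangle$ for some maps $b_i,p_i$ into $\mathbb R^2$. □

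The maps $b_i$ and $p_i$ need not be continuous, or even measurable. The next lemma allows us to work with them by comparing ranks.

**Lemma 3.2** *Let $B_k,B$ be linear maps from $\mathbb R^p\times\mathbb R^q$ to a Euclidean space. Assume that $\|B_k-B\|=o(\eta_k)$, where $0<\eta_k\to0$, and that*

$$\operatorname{rank}B_k=\operatorname{rank}B,\qquad\operatorname{rank}B_k(\cdot,0)=\operatorname{rank}B(\cdot,0).$$

*Let $E_k,E$ be the images of $\ker B_k,\ker B$ under the projection to $\mathbb R^q$. Then the orthogonal projections onto $E_k$ and $E$ differ by $o(\eta_k)$.*

*Proof* The case $B=0$ is trivial. Otherwise, equality of ranks keeps the least positive singular value of $B_k$ bounded away from zero. Hence each fixed $w\in\ker B$ is at distance $O(\|B_kw\|)=o(\eta_k)$ from $\ker B_k$. A fixed basis of $E$ is therefore within $o(\eta_k)$ of vectors of $E_k$. Since

$$\dim E_k=\dim\ker B_k-\dim\ker B_k(\cdot,0)=\dim E,$$

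these vectors form a basis of $E_k$ for large $k$. The orthogonal projection onto the span of independent vectors depends smoothly on those vectors, and the claim follows. □

We now prove the main theorem.

**Theorem 3.1** *Let $\Omega\subset\mathbb R^n$ be open, and let $f\in C^2(\Omega)$ be approximable with bounded size on $\Omega$. Let $J$ be an open interval, and let $\gamma:J\to\Omega$ and $d:J\to\mathbb R^n$ be $C^1$ maps with $\nabla^2f(\gamma(t))d(t)=0$ for all $t\in J$. Then*

$$\langle\nabla^2f(\gamma(t))\gamma'(t),d'(t)\rangle=0\quad\text{for all }t\in J.\tag{2}$$

*Proof* Suppose that (2) fails. After shrinking $J$ and $\Omega$, we may assume that it fails at every point of $J$ and that $\Omega$ is a ball. Take a decomposition (1), and write $b_i(s)$ for $b_i(\gamma(s))$. Define $C^1$ curves in $\mathbb R^{n+1}$ by

$$u(t):=\big(\nabla f(\gamma(t)),-1\big),\qquad e(t):=\big(d(t),\langle\nabla f(\gamma(t)),d(t)\rangle\big).$$

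The left side of (2) equals $\langle u'(t),e'(t)\rangle$. Since $d(t)$ lies in the kernel of the Hessian, for fixed $t$ we have

$$\langle u(s),e(t)\rangle=\langle\nabla f(\gamma(s))-\nabla f(\gamma(t)),d(t)\rangle=o(|s-t|)\quad(s\to t).\tag{3}$$

We shall find a point $t$ and a subspace that contains $e'(t)$ and is orthogonal to $u'(t)$.

*Step 1: a family of subspaces.* The interval $J$ is covered by the countably many sets

$$\{s\in J:\ \|b_i(s)\|\ge1/h\text{ for }i\in S,\quad b_i(s)=0\text{ for }i\notin S\},$$

where $S\subset\{1,\dots,M\}$ and $h$ is a positive integer. By Baire's theorem, one of them is dense in an open subinterval. Fix its $S$ and $h$, and let $T_0$ be its intersection with that subinterval. For $i\in S$ and $t\in T_0$, choose a unit vector $\nu_i(t)\in\mathbb R^2$ orthogonal to $b_i(t)$.

Let $V$ be the finite-dimensional space of functions on $T_0$ spanned by the coordinates of $u$ and of the $b_i$, and give it any inner product. For $I\subset S$ and $t\in T_0$, define a linear map $B_I(t):\mathbb R^I\times\mathbb R^{n+1}\to V$ by

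$$B_I(t)(\alpha,\xi):=\sum_{i\in I}\alpha_i\langle b_i(\cdot),\nu_i(t)\rangle+\langle u(\cdot),\xi\rangle.$$

Let $E_I(t)\subset\mathbb R^{n+1}$ be the projection of its kernel. Evaluating the function above at $t$ gives

$$u(t)\in E_I(t)^\perp.\tag{4}$$

*Step 2: moving in the direction $d$.* We claim that for each $t\in T_0$ there exist $I(t)\subset S$ and positive numbers $\eta_k\to0$ such that

$$e(t)\in E_{I(t)}(t),\tag{5}$$

and such that, for each $i\in I(t)$,

$$\nu_i(s)=\pm\nu_i(t)+o(\eta_k)\quad\text{uniformly for }s\in T_0,\ |s-t|\le\eta_k.\tag{6}$$

Fix $t$, take $\delta_k\downarrow0$, and put $x_k:=\gamma(t)+\delta_kd(t)$. Then $D(x_k,\gamma(t))=o(\delta_k^2)$, so

$$\eta_k:=D(x_k,\gamma(t))^{1/2}+\delta_k^2=o(\delta_k).$$

The definition of $D$ gives

$$D(x_k,\gamma(s))-D(\gamma(t),\gamma(s))=D(x_k,\gamma(t))-\delta_k\langle u(s),e(t)\rangle.\tag{7}$$

Put $c_i^k:=(p_i(x_k)-p_i(\gamma(t)))/\delta_k$. By (1) and (7),

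$$\sum_{i\in S}\langle b_i(s),c_i^k\rangle\to-\langle u(s),e(t)\rangle\quad\text{for each }s\in T_0.\tag{8}$$

Now let $|s-t|\le\eta_k$. Then $D(\gamma(t),\gamma(s))=O(\eta_k^2)$. Using $0\le q_i\le D$ together with (3) and (7), we obtain, uniformly in $s$,

$$|\langle b_i(s),c_i^k\rangle|\le\frac{\max\{D(x_k,\gamma(s)),\,D(\gamma(t),\gamma(s))\}}{\delta_k}=O\Big(\frac{\eta_k^2}{\delta_k}\Big)+o(\eta_k)=o(\eta_k).$$

For $i\in S$, the vector $b_i(s)$ lies in the plane and has norm at least $1/h$ on $T_0$. Hence

$$\operatorname{dist}\big(c_i^k,\mathbb R\nu_i(s)\big)=o(\eta_k)\quad\text{uniformly for }s\in T_0,\ |s-t|\le\eta_k.\tag{9}$$

Pass to a subsequence along which, for each $i\in S$, either $c_i^k\to0$ or $\|c_i^k\|$ is bounded away from zero. Let $I(t)$ be the set of indices of the second kind. For such an index, (9) shows that $c_i^k/\|c_i^k\|$ is within $o(\eta_k)$ of both $\pm\nu_i(s)$ and $\pm\nu_i(t)$. This proves (6).

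Taking $s=t$ in (9), we can also write $c_i^k=\alpha_i^k\nu_i(t)+o(1)$. By (8), the function $-\langle u(\cdot),e(t)\rangle$ is then a pointwise limit on $T_0$ of linear combinations of the functions $\langle b_i(\cdot),\nu_i(t)\rangle$, $i\in I(t)$. A finite-dimensional space of functions is closed under pointwise limits. This proves (5), even if the coefficients $\alpha_i^k$ are unbounded.

*Step 3: comparing nearby points.* Classify the points $t\in T_0$ by the set $I(t)$ and the ranks of $B_{I(t)}(t)$ and $B_{I(t)}(t)(\cdot,0)$. There are finitely many classes, so one class $T$ is dense in some open interval. Let $I$ be its index set. Fix $t\in T$ in that interval, and take the sequence $\eta_k$ attached to $t$ in Step 2. For large $k$, choose

$$s_k\in T\cap[t+\eta_k/2,\ t+\eta_k].$$

Changing the sign of $\nu_i(s_k)$ changes neither the ranks nor $E_I(s_k)$. By (6), we may therefore assume that $\|B_I(s_k)-B_I(t)\|=o(\eta_k)$. By Lemma 3.2, the orthogonal projections onto $E_I(s_k)$ and $E:=E_I(t)$ differ by $o(\eta_k)$. Applying (4) and (5) at $s_k$, we get

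$$\operatorname{dist}(e(s_k),E)=o(\eta_k),\qquad\operatorname{dist}(u(s_k),E^\perp)=o(\eta_k).$$

Moreover, $e(t)\in E$, $u(t)\in E^\perp$ and $s_k-t\ge\eta_k/2$. Taking limits of difference quotients gives $e'(t)\in E$ and $u'(t)\in E^\perp$. Thus $\langle u'(t),e'(t)\rangle=0$, a contradiction. □

**Corollary 3.1** *Let $f\in C^3(\Omega)$ be approximable with bounded size on an open set $\Omega$. Let $Z\subset\Omega$ be a connected smooth hypersurface along which $\ker\nabla^2f$ is a line transversal to $Z$. Then this line is constant along $Z$.*

*Proof* Let $\gamma$ be a smooth curve in $Z$, and let $d(t)$ be a local $C^1$ choice of unit vector in the kernel. Write $H$ and $f'''$ for the Hessian and the third derivative at $\gamma(t)$. Differentiating $Hd=0$ gives

$$f'''[\gamma',d,\cdot]+\langle Hd',\cdot\rangle=0.\tag{10}$$

By Theorem 3.1, $f'''[d,\gamma',\gamma']=0$. Since $\gamma$ is arbitrary, the symmetric bilinear form $f'''[d,\cdot,\cdot]$ vanishes on the tangent space of $Z$. For fixed $d=d(t)$, the nonnegative function $x\mapsto\langle\nabla^2f(x)d,d\rangle$ vanishes at $\gamma(t)$, so $f'''[d,d,\cdot]=0$ as well. By transversality, $f'''[d,\cdot,\cdot]=0$. Now (10) gives $Hd'=0$. Thus $d'$ is parallel to the unit vector $d$, and hence $d'=0$. □

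**Corollary 3.2** *Let $f$ be positively homogeneous of degree one. If $f$ is $C^2$ and approximable with bounded size on an open ball, then it is linear on that ball.*

*Proof* Euler's identity gives $\nabla^2f(x)x=0$. Theorem 3.1 with $\gamma(t)=d(t)=x+tw$ gives $\langle\nabla^2f(x)w,w\rangle=0$ for every $w$. □

In particular, none of the functions $\sqrt{x_1^2+x_2^2}$, $x_1^2/x_2$, $-\sqrt{x_1x_2}$ and $x_1\log(x_1/x_2)$ is representable on any nonempty open subset of the positive quadrant.

## 4 A Characterization for Convex Polynomials in Codimension One

We prepare two lemmas for the converse. The first is a separable counterpart of the positive curvature results in [11,12]. Its proof uses an augmented Lagrangian with a multiplier function, a device due to Fletcher [16].

**Lemma 4.1** *Let $F$ be a Nash function near $x_0$, with $\nabla^2F(x_0)$ positive definite. Then $F$ is representable on a neighborhood of $x_0$.*

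*Proof* Take $\tau$ and $P$ from Theorem 2.1. Adjoin a variable $z_{l+1}$ and the equation $z_{l+1}\det\partial_zP-1=0$, and keep the notation $\tau,P$ for the enlarged system. On the graph of $\tau$, the new Jacobian determinant has inverse $z_{l+1}^2$. By Cramer's rule, there is a polynomial matrix $A(x,z)$ equal to $(\partial_zP)^{-1}$ on this graph. Define the polynomial

$$G(x,z):=z_1-\big(A(x,z)P(x,z)\big)_1+\Lambda\|P(x,z)\|^2.$$

Then $G(x,\tau(x))=F(x)$ and $\partial_zG(x,\tau(x))=0$. By the chain rule, the Hessian of $G$ at $(x_0,\tau(x_0))$ is positive definite on the tangent space of the graph. This space is the kernel of the derivative of $P$. Hence the whole Hessian is positive definite for large $\Lambda$.

Translate this point to the origin, and write $\zeta=(x,z)$. Powers of linear forms span the polynomials, so

$$G(\zeta)=\ell(\zeta)+Q(\zeta)+\sum_jc_j\langle a_j,\zeta\rangle^{r_j},$$

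where $\ell$ is affine, $Q$ is a positive definite quadratic form, and $r_j\ge3$. For small $\varepsilon>0$, the form $Q-\varepsilon\sum_j\langle a_j,\cdot\rangle^2$ is a sum of squares of linear forms. Each function $t\mapsto\varepsilon t^2+c_jt^{r_j}$ is convex on an interval around zero. Extend it from that interval by its tangent lines.

This produces a sum $\widetilde G$ of univariate convex functions of affine forms that equals $G$ near $(x_0,\tau(x_0))$. For $x$ near $x_0$, the point $\tau(x)$ is stationary for the convex function $\widetilde G(x,\cdot)$. Therefore $F(x)=\min_z\widetilde G(x,z)$. □

**Lemma 4.2** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable and strictly convex, and let $K$ be compact. If $f$ is representable near each point of $K$, then it is representable on a neighborhood of $K$.*

*Proof* Fix $x_0\in K$. Subtracting an affine function, assume that $f(x_0)=0$ and $\nabla f(x_0)=0$. Let $v$ be a separable value function equal to $f$ on an open ball $U$ around $x_0$. By strict convexity, there exists $\varepsilon>0$ such that $f(x)\ge\varepsilon\|x-x_0\|_1$ outside $U$. Put

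$$\widetilde v(x):=\inf_y\{v(y)+\varepsilon\|x-y\|_1\}.$$

This is a nonnegative separable value function. Taking $y=x$ for $x\in U$, and $y=x_0$ otherwise, gives $\widetilde v\le f$ everywhere. For $x$ near $x_0$, the vector $\nabla f(x)$ is a subgradient of $v$ at $x$ and $\|\nabla f(x)\|_\infty\le\varepsilon$. Hence $\widetilde v(x)=f(x)$.

After restoring the affine function, we have a representable minorant of $f$ that agrees with $f$ near $x_0$. By compactness, the maximum of finitely many such minorants agrees with $f$ near $K$. □

**Theorem 4.1** *Let $f$ be a convex polynomial on $\mathbb R^n$, $n\ge2$, with $\det\nabla^2f\not\equiv0$. Then there exists a closed semialgebraic set $\Sigma$ of dimension at most $n-2$ such that, for every compact set $K\subset\mathbb R^n\setminus\Sigma$, the following statements are equivalent:*

*(i) $f$ is representable on a neighborhood of $K$;*

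*(ii) $f$ is approximable with bounded size on a neighborhood of $K$;*

*(iii) the subspace $\ker\nabla^2f(x)$ takes only finitely many values on a neighborhood of $K$.*

*Proof* The polynomial $f$ is strictly convex. Indeed, if it were affine on a segment, it would be affine on the whole line containing that segment. By convexity, it would then be affine on every parallel line, and its Hessian determinant would vanish identically. In particular, $\nabla f$ is injective.

Let $Z:=\{\det\nabla^2f=0\}$. By semialgebraic stratification [15], $Z$ is a Nash hypersurface outside a set of dimension at most $n-2$. By injectivity and the rank theorem, the restriction of $\nabla f$ to this hypersurface is an immersion on a dense open semialgebraic subset. On that subset, the kernel of the Hessian is a line $\mathbb Rd(y)$ transversal to $Z$. The order $r(y)$ of the zero of $s\mapsto D(y+sd(y),y)$ at $s=0$ is a semialgebraic function with finitely many values. We can therefore choose $\Sigma\subset Z$ so that, near each point of $Z\setminus\Sigma$, the set $Z$ is a Nash hypersurface, the kernel is a transversal line, and $r(y)$ is constant.

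The implication (i)⇒(ii) is trivial. The implication (ii)⇒(iii) follows from Corollary 3.1 and the compactness of $K$.

Assume (iii). By Lemmas 4.1 and 4.2, it suffices to represent $f$ near a point of $K\cap Z$. Near this point the kernel varies continuously along $Z$, so it is constant. Choose affine coordinates $x=(x',x_n)$ in which the point is the origin and the kernel is the $x_n$-axis. Locally, $Z=\{x_n=c(x')\}$ with a Nash function $c$.

The gradient of $\partial_nf$ vanishes on $Z$, so $\partial_nf$ is locally constant there. Subtracting a linear function, we may assume that $\partial_nf=0$ on $Z$ near the origin. Put $a(x'):=f(x',c(x'))$. Since $\partial_nf$ and its gradient vanish on $Z$, we have $\nabla^2a=\nabla^2_{x'x'}f$ there. This matrix is positive definite. Since the order $r$ is constant,

$$f(x)-a(x')=(x_n-c(x'))^rW(x)$$

with a Nash function $W$ satisfying $W(0)\ne0$. The left side is nonnegative, so $r$ is even and $W(0)>0$. Thus $\theta:=(x_n-c(x'))W^{1/r}$ is a Nash function with

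$$f=a+\theta^r,\qquad\theta(0)=0,\qquad\partial_n\theta(0)\ne0.$$

The quadratic form $x\mapsto\langle\nabla\theta(0),x\rangle^2+\|x'\|^2$ is positive definite. Hence, for large $\Lambda$, both functions

$$G_\pm:=\pm\theta+\Lambda\theta^2+\Lambda\|x'\|^2$$

have positive definite Hessians at the origin. For small $\varepsilon>0$, the same is true of $a_0(x'):=a(x')-\varepsilon\|x'\|^2$. By Lemma 4.1, the functions $G_+$, $G_-$ and $a_0$ are representable near the origin.

Let $\sigma(t)=t+O(t^2)$ be the local analytic inverse of $s\mapsto s+\Lambda s^2$. Define $\varphi(t):=0$ for $t\le0$ and $\varphi(t):=\sigma(t)^r$ for $0\le t\le t_0$, and extend $\varphi$ by its tangent line beyond $t_0$. For small $t_0>0$, the function $\varphi$ is convex and nondecreasing, with Lipschitz constant at most $\varepsilon/(2\Lambda)$. We claim that, near the origin,

$$f(x)=\min_{w\ge\|x'\|^2}\Big\{a_0(x')+\varepsilon w+\varphi\big(G_+(x)-\Lambda w\big)+\varphi\big(G_-(x)-\Lambda w\big)\Big\}.$$

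By the Lipschitz bound, the expression in braces is nondecreasing in $w$. At $w=\|x'\|^2$, it equals

$$a+\max\{\theta,0\}^r+\max\{-\theta,0\}^r=f.$$

This proves the claim. The right side is representable by the rules in Section 2, and (i) follows. □

For $n=2$, the set $\Sigma$ is finite. The construction uses only real-valued semialgebraic univariate functions. Thus, away from $\Sigma$, arbitrary convex functions represent no more of these polynomials than semialgebraic ones do.

We finish with explicit examples.

**Example 4.1** On $\mathbb R^2$, let

$$f(x):=\|x\|^6-5\|x\|^4+15\|x\|^2=\psi(\|x\|).$$

We have $\psi'(0)=0$ and $\psi''(\rho)=30(\rho^2-1)^2$, so $f$ is strictly convex. At radius $\rho>0$, its Hessian has radial eigenvalue $\psi''(\rho)$ and tangential eigenvalue $\psi'(\rho)/\rho$. For $\gamma(t)=d(t)=(\cos t,\sin t)$,

$$\nabla^2f(\gamma)d=0,\qquad\langle\nabla^2f(\gamma)\gamma',d'\rangle=\psi'(1)=16.$$

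By Theorem 3.1, $f$ is not approximable with bounded size on any open set meeting the unit circle. In particular, the convex polynomial constraint $f(x)\le t$ is not a projection of any finite separable convex system.

By Lemmas 4.1 and 4.2, $f$ is representable on every compact set that misses the circle. Also, $f+\varepsilon\|x\|^2$ is representable on the disc $\|x\|\le2$ for each $\varepsilon>0$, but the required size tends to infinity as $\varepsilon\to0$. Finally, $f(x)\le t$ holds if and only if $\|x\|\le\rho$ and $\psi(\rho)\le t$ for some $\rho$. By [13], the epigraph of $f$ therefore has a second-order cone representation.

**Example 4.2** Let $g$ be a univariate convex polynomial of degree at least two, and let $f(X):=\operatorname{tr}g(X)$ on the symmetric matrices of a fixed order at least two. Then *$f$ is representable on every bounded set if and only if $g''$ has no real zero.*

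Indeed, $\nabla f(X)=g'(X)$, and the eigenvalues of the Hessian are the divided differences of $g'$ at pairs of eigenvalues of $X$. If $g''>0$, they are positive, and Lemmas 4.1 and 4.2 apply.

Suppose instead that $g''(\lambda)=0$. Take $\mu\ne\lambda$ and $v(t):=(\cos t,\sin t,0,\dots,0)^{\mathsf T}$, and put $d:=vv^{\mathsf T}$ and $\gamma:=\lambda d+\mu(I-d)$. Then $\nabla^2f(\gamma)d=g''(\lambda)d=0$, whereas

$$\langle\nabla^2f(\gamma)\gamma',d'\rangle=2\big(g'(\lambda)-g'(\mu)\big)\ne0.$$

Theorem 3.1 excludes a representation near $\gamma(t)$. In particular, the convex ternary quartic form $\operatorname{tr}X^4$ on symmetric $2\times2$ matrices is not representable, although it is a separable convex function of the eigenvalues.

Univariate convex functions are representable, and so are convex polynomials of degree less than four, since these are at most quadratic. Hence Example 4.1 has the least possible number of variables, and $\operatorname{tr}X^4$ has the least possible degree.

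## 5 Conclusions

We have studied which convex functions can be brought into separable form by adding variables. In Section 3, we derived the identity (2) for $C^2$ value functions of separable convex programs and for $C^2$ limits of bounded size. No regularity of the program and no constraint qualification were needed. As a consequence, convex polynomial programs cannot in general be reformulated as separable convex programs, although both classes are free of duality gaps.

In Section 4, we characterized representability of convex polynomials with a nonzero Hessian determinant on compact sets outside an exceptional set of codimension at least two. In two variables, this decides local representability at all but finitely many points. We have not obtained a necessary and sufficient condition at the exceptional points or on unbounded sets.
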